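# Bearing-only Affine Formation Tracking with Edgewise Laws: Collinear Rigidity and Sharp Accuracy Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the position observer and the communication links can be removed from bearing-based affine formation tracking. We consider memoryless *edgewise* laws, in which a follower adds up arbitrary functions of single bearings and does not know the maneuver. The class contains every bearing-only gradient law that is twice continuously differentiable in all bearing directions. When the sensing graph may be chosen, an edgewise law can hold a formation under affine deformations if and only if the leaders and the collinear triples of the formation determine it locally. In that case, one law with constant integer weights locally stabilizes every invertible affine image. Under first-order rigidity it also gives local practical tracking for fixed-wing unmanned aerial vehicles (UAVs). For generic formations in $\mathbb R^d$ and $q\ge2$, a smooth, exponentially stable edgewise law with offset $O(\varepsilon^{q+1})$ under deformations of size $\varepsilon$ needs $\binom{q+d-1}{q}+2$ neighbors per follower, and this number suffices on acyclic graphs. Lattices and formations with algebraic coordinates provide examples.

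## 1. Introduction

Affine formation control lets a few leaders translate, rotate, scale and shear a team whose followers do not know the maneuver (Lin et al., 2016; Zhao, 2018). Each follower adds up its relative positions with constant weights, called a stress. A camera, however, supplies bearings and not relative positions.

Bearing-only control usually compares each measured bearing with a desired one (Zhao and Zelazo, 2016; Zhao et al., 2019). Recent communication-free laws track leaders with unknown time-varying velocities, but the desired bearings remain constant (Song et al., 2026a,b). Time-varying desired bearings have been treated under persistent excitation, with the desired motion supplied to the agents (Tang et al., 2022). A rotation or shear known only to the leaders fits neither setting.

Li et al. (2023) connect the two subjects through simultaneous localization and affine formation tracking (SLAFT). Their followers estimate global positions from bearings and feed the estimates to a stress-based controller. The estimator needs communication, a common orientation and inertial velocity measurements. It is natural to ask whether the feedback could act directly on the bearings instead, possibly through nonlinear functions.

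We answer this question for the whole class of such laws. The main contributions are as follows.

- **i)** We prove that an edgewise law, however irregular, can hold only formations that are rigid as point-line configurations. Conversely, one integer-weight law locally stabilizes any such formation, once the sides of its collinear triples are sensed (Theorem 1). Under first-order rigidity it extends to fixed-wing UAVs (Theorem 2).
- **ii)** For generic formations, where exactness is impossible, we find the least number of neighbors that permits each order of accuracy $q\ge2$ (Theorem 3).
- **iii)** On planar and spatial lattices of dyadic size, the local decay rate of the law matches, in order, that of any positive semi-definite stress of bounded range and gain (Theorem 4). With $d+2$ leaders in general position, a formation can be held after adding followers exactly when its projective coordinates are algebraic (Theorem 5).

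The rigidity notion is a pinned, $d$-dimensional form of the projective rigidity studied by Berman et al. (2024). Positive sums of bearings were used for the Fermat–Weber problem by Trinh et al. (2015). To our knowledge, the connection between this rigidity and affine formation control is new. Our lower bounds do not cover laws with memory or communication, or non-gradient laws that combine several bearings non-additively.

Section 2 describes the problem, Section 3 states the main results, and Section 4 gives the examples. Section 5 concludes, and the appendices contain the proofs of the theorems.

## 2. PROBLEM DESCRIPTION

### 2.1 Preliminaries

Consider leaders $\mathcal V_l$ and a nonempty set of followers $\mathcal V_f$ in $\mathbb R^d$, $d\ge2$, with positions $p=(p_l,p_f)$. In the sensing graph $\mathcal G$, which may be directed, follower $i$ measures
$$g_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad j\in\mathcal N_i .$$
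We write $\pi_x$ for the orthogonal projection onto $x^\perp$ and $e_1,\dots,e_d$ for the standard basis. Functions on the unit sphere are extended to $\mathbb R^d\setminus\{0\}$ as *0-homogeneous* functions, that is, $\phi(tx)=\phi(x)$ for $t>0$.

The nominal configuration $r$ consists of distinct points. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The target is $p_i^*=Ar_i+b$ with $A$ invertible, abbreviated $p^*=Ar+b$. As in Li et al. (2023), the leaders satisfy $p_l=p_l^*$.

A *stress matrix* $\Omega$ is a graph Laplacian with symmetric real weights $\varpi_{ij}$ satisfying $\sum_j\varpi_{ij}(r_j-r_i)=0$ at every vertex. Its follower block is $\Omega_{ff}$.

### 2.2 Collinear Rigidity

A *collinear triple* $(i,j,k)$, identified with $(k,j,i)$, satisfies $r_j=(1-\mu)r_i+\mu r_k$ for some $0<\mu<1$. A *flex* of a set $\mathcal T$ of such triples is a velocity assignment $u$ that preserves their collinearity to first order:
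$$\pi_{r_k-r_i}\big(u_j-(1-\mu)u_i-\mu u_k\big)=0,\qquad (i,j,k)\in\mathcal T. \tag{1}$$

**Definition 1 (Collinear Rigidity).** The configuration $r$ is *$\mathcal T$-rigid* if it is isolated among the configurations $p$ with $p_l=r_l$ in which every triple of $\mathcal T$ is collinear. It is *infinitesimally $\mathcal T$-rigid* if every flex with $u_l=0$ is zero.

Both properties are invariant under invertible affine maps. Every *projective field*
$$\xi(x)=a+Bx+(c^Tx)x \tag{2}$$
satisfies (1). Such a field is zero if it vanishes at $d+2$ points in general position, meaning that no $d+1$ of them lie on a hyperplane. Indeed, the $(d+1)\times(d+1)$ matrix that generates it in homogeneous coordinates then has $d+2$ eigenvectors in general position, so it is scalar.

Let $\mathcal T(\mathcal G)$ be the set of collinear triples in which some follower senses the other two members.

### 2.3 Problem Formulation

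**Definition 2 (Edgewise Law).** An edgewise law on $\mathcal G$ has the form
$$\dot p_i=y_i(p):=\sum_{j\in\mathcal N_i}\phi_{ij}(g_{ij}),\qquad i\in\mathcal V_f. \tag{3}$$
The functions $\phi_{ij}:\mathbb S^{d-1}\to\mathbb R^d$ are arbitrary. They may depend on $\mathcal G$ and $r$, but not on $A$ or $b$. The law *holds* $r$ if $y_f(Ar)=0$ for all $A$ near $I$, and $r_f$ is an isolated zero of $y_f(r_l,\cdot)$.

Holding $r$ is a minimal requirement: slightly deformed targets must be equilibria, and the leaders must single out the nominal one locally. The familiar signals $\sum_j(g_{ij}-g^*_{ij})$ and $-\sum_j\pi_{g_{ij}}g^*_{ij}$ are edgewise. In fact, gradient designs are forced to have this form.

**Proposition 1.** *Let $y_i$ be a $C^2$ function of $(g_{ij})_{j\in\mathcal N_i}$ on the whole product of spheres. Suppose that, for all fixed positions of the neighbors, $p_i\mapsto y_i$ is locally a gradient field. Then $y_i$ has the form (3).*

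*Proof.* Put $x_j=p_j-p_i$ and $J_j=\partial y_i/\partial x_j$. By hypothesis, $\sum_jJ_j$ is symmetric. Scaling $x_j$ by $t_j>0$ replaces this sum by $\sum_jJ_j/t_j$, so each $J_j$ is symmetric.

For $j\ne k$, define
$$T(\alpha,\beta,\gamma)=\alpha^T\frac{\partial^2y_i}{\partial x_j\,\partial x_k}[\beta,\gamma].$$
This tensor is symmetric in $(\alpha,\beta)$ and in $(\alpha,\gamma)$, hence fully symmetric. Homogeneity gives $J_kx_k=0$. Differentiating in $x_j$ gives $T(\cdot,\cdot,x_k)=0$, and therefore $T(\cdot,x_k,\cdot)=0$.

Thus, if $x_j$ is not parallel to $x_k$, the matrix $J_k$ is unchanged when $x_j$ is replaced by $x_j+sx_k$, or equivalently by $x_k+x_j/s$ with $s>0$. Letting $s\to\infty$ shows that $J_k$ equals its value at $x_j=x_k$. By continuity, $J_k$ does not depend on $x_j$. So $J_k$ depends on $x_k$ alone, and integration over the connected sets $\mathbb R^d\setminus\{0\}$ gives (3). ∎

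**Problem 1 (Exact Tracking).** Determine which formations can be held by an edgewise law, and stabilize them.

**Problem 2 (Approximate Tracking).** For generic formations, determine how many neighbors are needed for a prescribed order of accuracy.

## 3. Main Results

### 3.1 The integer-weight control scheme

For a set $\mathcal T$ of collinear triples, add up the defects in the triangle inequality:
$$E(p)=\sum_{(i,j,k)\in\mathcal T}\big(\|p_i-p_j\|+\|p_j-p_k\|-\|p_i-p_k\|\big)\ \ge 0. \tag{4}$$
The negative gradient flow for the followers is
$$\dot p_i=y_i=\sum_jw_{ij}\,g_{ij}. \tag{5}$$
Here the integer $w_{ij}=w_{ji}$ is the number of triples having $\{i,j\}$ as a short side, minus the number having it as the long side. A follower can evaluate (5) in its own frame and needs to store only its weights.

**Theorem 1.**

*(i) If an edgewise law on $\mathcal G$ holds $r$, then $r$ is $\mathcal T(\mathcal G)$-rigid. If, in addition, the $\phi_{ij}$ are $C^1$ and $\partial y_f/\partial p_f$ is nonsingular at $r$, then $r$ is infinitesimally $\mathcal T(\mathcal G)$-rigid.*

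*(ii) Let $r$ be $\mathcal T$-rigid. For every invertible $A$ and every $b$, with the leaders fixed at $Ar_l+b$, the point $Ar_f+b$ is a locally asymptotically stable equilibrium of (5). If $r$ is infinitesimally $\mathcal T$-rigid, the Hessian $H_{ff}$ of $E$ in $p_f$ is positive definite there, and the stability is exponential.*

*Proof.* See Appendix A. ∎

So if any edgewise law works for small deformations, then (5) with $\mathcal T=\mathcal T(\mathcal G)$ works for all of them. It uses only pairs of agents at most two hops apart in the undirected version of $\mathcal G$.

On the other hand, no edgewise law holds a formation without three collinear agents, whatever the graph and the number of leaders. This includes generic formations on complete graphs with at least $d+1$ leaders, although these are both affinely localizable and bearing localizable.

**Remark 1.** The first assertion of (i) concerns only the zeros of $y_f$. It remains valid if $y_i$ is passed through a saturation, a signum function or an invertible state-dependent gain.

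**Remark 2.** The numbers $w_{ij}/\|p_j^*-p_i^*\|$ form a stress of the target, and $H_{ff}$ is the follower block of the bearing Laplacian weighted by this stress. The two matrices of the SLAFT scheme thus merge into one. Each triple is a tensegrity with two cables and one strut in the sense of Connelly (1982).

### 3.2 The fixed-wing control scheme

For $d=3$, we use the reduced fixed-wing model of Li et al. (2023),
$$\dot p_i=v_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad \dot v_i=\tau_i,$$
with unit heading $h_i$ and speed $v_i>0$. We keep their way of projecting a desired acceleration onto the inputs, and drive it by the signal $y_i$ in (5):
$$\tau_i=h_i^Tf_i,\qquad \omega_i=\frac{h_i\times f_i}{v_i},\qquad f_i=\kappa\,(y_i+\dot y_i)+a_i(t). \tag{6}$$
Bearing rates provide the damping, as in Zhao et al. (2019) and Song et al. (2026a). The continuous feedforward term $a_i$ may be zero.

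**Assumption 1.** The functions $A(t)$ and $b(t)$ are $C^2$. The matrices $A,A^{-1},\dot A,\ddot A$ are bounded, and $\|\dot p_i^*\|\ge v_0>0$ for all followers.

Let $X=(p_f-p_f^*,\ \dot p_f-\dot p_f^*)$ and $D=\sup_t\|a_f-\ddot p_f^*\|$.

**Theorem 2.** *Let $r$ be infinitesimally $\mathcal T$-rigid and let Assumption 1 hold. There are constants $\kappa_0,\epsilon,C>0$, independent of $\kappa$ and $D$, with the following property. If $\kappa\ge\kappa_0$, $D/\kappa\le\epsilon$ and $\|X(0)\|\le\epsilon$, then the solution under (6) exists for all $t\ge0$, has no collisions, keeps $v_i\ge v_0/2$, and satisfies*
$$\|X(t)\|\le C\big(e^{-t/2}\|X(0)\|+D/\kappa\big).$$

*Proof.* See Appendix B. ∎

With exact acceleration feedforward, as assumed in the SLAFT scheme, the error decays exponentially. With $a_i=0$ and bounded target accelerations, the followers know nothing about the maneuver, and the ultimate error is $O(1/\kappa)$.

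### 3.3 The accuracy limit for generic formations

Suppose that a smooth edgewise law has $r$ as an equilibrium with Hurwitz Jacobian. When the leaders move to $Ar_l$, with $A$ near $I$, this equilibrium continues to a unique nearby point $\bar p_f(A)$. We call the law *accurate to order $q$* if
$$\bar p_f(A)-Ar_f=O(\|A-I\|^{q+1}).$$

**Theorem 3.** *Let $r$ be generic, $q\ge2$ and $M=\binom{q+d-1}{q}$.*

*(i) If an edgewise law on $\mathcal G$ is accurate to order $q$, every follower has at least $M+2$ neighbors.*

*(ii) If the followers can be ordered so that each has at least $M+2$ neighbors among the leaders and the earlier followers, then some edgewise law on $\mathcal G$ is accurate to order $q$.*

*Proof.* See Appendix C. ∎

In the plane the threshold is $q+3$, so each further neighbor gives exactly one order. In space, orders $2$, $3$ and $4$ need $8$, $12$ and $17$ neighbors. The hypothesis of (ii) can be met with $M+2$ leaders and any number of followers.

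## 4. EXAMPLES

We first give arbitrarily large formations of bounded degree. Place the agents at $\Lambda_N=\{0,\dots,N-1\}^d$, $N\ge4$. The leaders are the corners $0$, $(N-1)e_1,\dots,(N-1)e_d$ and $(N-1)(e_1+\dots+e_d)$, which are in general position.

Let $\mathcal T_N$ consist of the triples $(z-\nu,z,z+\nu)$ in $\Lambda_N$ with $\nu=e_a$ or $\nu=e_a\pm e_b$, $a<b$. Each follower then has at most $4d^2$ neighbors, and the nonzero weights in (5) are $-1$, $1$ and $2$.

**Theorem 4.** *The lattice is infinitesimally $\mathcal T_N$-rigid. If $d\in\{2,3\}$ and $N$ is a power of two, then at every target*
$$\lambda_{\min}(H_{ff})\ge c(A)\,N^{-4}$$
*for some $c(A)>0$ independent of $N$. For the same $d$, $N$ and leaders, every positive semi-definite stress matrix on $\Lambda_N$ with $|\varpi_{ij}|\le1$ and edges of length at most $R$ satisfies*
$$\lambda_{\min}(\Omega_{ff})\le C(R)\,N^{-4}.$$

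*Proof.* See Appendix D. ∎

These two eigenvalues are the local decay rate of (5) and the decay rate of the first-order stress law with exact positions. On these lattices, giving up ranges and localization therefore costs at most a factor independent of $N$ in the local rate.

We next allow auxiliary followers to be added to a given formation. Suppose there are exactly $d+2$ leaders, in general position. Let $\Psi_0$ be the projective map sending them to $(1{:}0{:}\cdots{:}0),\dots,(0{:}\cdots{:}0{:}1),(1{:}\cdots{:}1)$. Call $r$ *algebraic* if every $\Psi_0(r_i)$ has homogeneous coordinates that are algebraic numbers.

**Theorem 5.** *With $d+2$ leaders in general position, the following are equivalent.*

*(a) The configuration $r$ is algebraic.*

*(b) After finitely many followers are added, the configuration is infinitesimally rigid for the set of its collinear triples.*

*(c) After finitely many followers are added, some edgewise law on some graph holds the configuration.*

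*Proof.* See Appendix E. ∎

**Remark 3.** The construction encodes arithmetic by incidences. This idea is due to von Staudt and underlies the universality theorems of Mnëv (1988) and Adiprasito and Padrol (2016). We give a proof because the control application needs first-order rigidity and cannot use points at infinity.

## 5. CONCLUSIONS

Within the class of edgewise laws, the localization layer of SLAFT can be removed exactly for formations that are determined by their collinearities, and integer weights then suffice. For generic formations the class gives only finite-order accuracy, at a cost in neighbors that we have determined. All stability results here are local. Large regions of attraction, input limits, and occlusion between collinear UAVs remain to be studied.

## Appendix A. The proof of Theorem 1

The following lemma uses the classical finite-difference method for Fréchet's functional equation and for sums of ridge functions (see Pinkus, 2015). Homogeneity removes the need for any regularity assumption.

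**Lemma 1.** *Let $x_1,\dots,x_s$ be nonzero and pairwise nonparallel, and let $\psi_1,\dots,\psi_s$ be 0-homogeneous. If $\sum_a\psi_a(Ax_a)=0$ for all $A$ near $I$, then each $\psi_a$ is constant near $x_a$.*

*Proof.* The case $s=1$ is immediate. Let $s\ge2$ and consider $\psi=\psi_1$. Write $\Delta_\zeta\psi(z)=\psi(z+\zeta)-\psi(z)$. Let $P_q$ be the statement that, for some $\rho>0$,
$$\Delta_{\zeta_1}\cdots\Delta_{\zeta_q}\psi(z)=0\quad\text{whenever }\|z-x_1\|,\|\zeta_1\|,\dots,\|\zeta_q\|<\rho .$$

For $a\ge2$, choose $\eta_a$ with $\eta_a^Tx_a=0$ and $\eta_a^Tx_1=1$. A difference in $A$ with increment $\zeta\eta_a^T$ annihilates every function of $Ax_a$, and acts on the first term as $\Delta_\zeta$. Applying one such difference for each $a\ge2$ proves $P_{s-1}$.

We now show that $P_{q+1}$ implies $P_q$ for $q\ge1$. Under $P_{q+1}$, the quantity
$$F(\zeta_1,\dots,\zeta_q)=\Delta_{\zeta_1}\cdots\Delta_{\zeta_q}\psi(z)$$
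does not depend on $z$ for $\|z-x_1\|<\rho$. It is additive in each small argument, because $\Delta_{\zeta+\zeta'}=\Delta_\zeta+\Delta_{\zeta'}+\Delta_\zeta\Delta_{\zeta'}$.

Take $\|\zeta_a\|<\rho/2$ and $t=1+1/n$, with $n$ a positive integer such that $\|x_1\|/n<\rho$. Additivity gives $F(t\zeta_1,\dots,t\zeta_q)=t^qF(\zeta_1,\dots,\zeta_q)$. Evaluating the left side at $z=tx_1$ and using homogeneity shows that it also equals $F(\zeta_1,\dots,\zeta_q)$. Hence $F=0$.

By descent, $P_1$ holds, which is the claim. ∎

***Proof of Theorem 1.***

*(i)* Fix a follower $i$ and group its neighbors by the line through $r_i$ on which they lie. For $j$ in group $a$, write $r_j-r_i=t_jx_a$, and put
$$\psi_a(z)=\sum_{j\text{ in group }a}\phi_{ij}(t_jz).$$
Then $\sum_a\psi_a(Ax_a)=y_i(Ar)=0$. By Lemma 1, each $\psi_a$ is constant near $x_a$.

Let $p$ be near $r$, with all triples of $\mathcal T(\mathcal G)$ collinear. In group $a$ we have $p_j-p_i=t'_jx'_a$, where $x'_a$ is near $x_a$ and $t'_j$ has the sign of $t_j$. Hence
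$$y_i(p)=\sum_a\psi_a(x'_a)=\sum_a\psi_a(x_a)=0 .$$
Every such $p$ is therefore an equilibrium. Since $r_f$ is an isolated zero, $r$ is $\mathcal T(\mathcal G)$-rigid.

Now let $u$ be a flex. By (1), the vectors $(u_j-u_i)/t_j$ in group $a$ all equal one vector $\zeta_a$ modulo $x_a$. For a $C^1$ law, homogeneity gives $D\phi_{ij}(t_jx_a)x_a=0$, so
$$Dy_i(r)u=\sum_aD\psi_a(x_a)\zeta_a=0 .$$
If $u_l=0$, nonsingularity forces $u_f=0$.

*(ii)* The function $E(p_l^*,\cdot)$ is nonnegative, is analytic near $p_f^*$, and vanishes at $p_f^*$. It vanishes only where all triples are collinear, so rigidity makes this local minimum strict. The Łojasiewicz inequality for analytic functions gives $\|\nabla_{p_f}E\|\ge cE^\theta$ near $p_f^*$, for some $c>0$ and $0<\theta<1$. Thus $E$ is a strict Lyapunov function, as in Absil and Kurdyka (2006).

Consider a triple whose short sides in the target have lengths $\ell_1$ and $\ell_2$. Let $\pi$ project orthogonally to its line, and put $\alpha=\pi(u_j-u_i)$ and $\beta=\pi(u_k-u_j)$. Its contribution to the Hessian form is
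$$\frac{\|\alpha\|^2}{\ell_1}+\frac{\|\beta\|^2}{\ell_2}-\frac{\|\alpha+\beta\|^2}{\ell_1+\ell_2}=\frac{\ell_1\ell_2}{\ell_1+\ell_2}\Big\|\frac{\alpha}{\ell_1}-\frac{\beta}{\ell_2}\Big\|^2. \tag{7}$$
This vanishes exactly when (1) holds at the target. Infinitesimal rigidity therefore gives $H_{ff}\succ0$. ∎

## Appendix B. The proof of Theorem 2

While $v_i>0$, the inputs (6) give $\ddot p_i=h_ih_i^Tf_i+(h_i\times f_i)\times h_i=f_i$.

Put $x=p_f-p_f^*$. By translation invariance, the stacked signal is a smooth function $y=Y(A,x)$ with $Y(A,0)=0$. The matrix $A$ stays in a compact set of invertible matrices. By Theorem 1(ii), there are $\rho,\lambda>0$ such that, whenever $\|X\|\le\rho$:

- the symmetric matrix $H=-\partial_xY$ satisfies $H\succeq\lambda I$;
- all agents are uniformly separated;
- every follower has $\|\dot p_i\|\ge v_0/2$.

In this region $\lambda\|x\|\le\|y\|\le C\|x\|$, and the first two derivatives of $Y$ in $A$ are $O(\|x\|)$. Consequently
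$$\dot y=-H\dot x+O(\|x\|),\qquad \ddot y=-H\ddot x+O(\|X\|),$$
with constants independent of $\kappa$ and $D$.

Let $z=y+\dot y$ and $V=\max\{\|y\|,2\|z\|\}$. Then $V$ is bounded above and below by constant multiples of $\|X\|$. Since $\ddot x=\kappa z+a_f-\ddot p_f^*$, the upper Dini derivatives satisfy
$$\frac{d^+}{dt}\|y\|\le-\|y\|+\|z\|,\qquad \frac{d^+}{dt}\,2\|z\|\le-2\kappa\lambda\|z\|+C_1(V+D).$$

Take $\kappa\lambda\ge2C_1+1$. Whenever $V\ge2C_1D/(\kappa\lambda)$, each term attaining the maximum in $V$ has derivative at most $-V/2$. Hence
$$V(t)\le\max\Big\{e^{-t/2}V(0),\ \frac{2C_1D}{\kappa\lambda}\Big\}.$$
For small $\epsilon$, this keeps $\|X\|<\rho$. The solution therefore never leaves the region, and all assertions follow. ∎

## Appendix C. The proof of Theorem 3

Because the Jacobian is nonsingular, accuracy to order $q$ is equivalent to $y_f(Ar)=O(\|A-I\|^{q+1})$. Fix a follower $i$ with $m$ neighbors, and put $x_j=r_j-r_i$. Consider one scalar component $\sum_j\phi_j$ of its law.

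*Step 1: reduction to linear algebra.* Let $T_j=D^q\phi_j(x_j)$. We view it both as a symmetric multilinear map and as a form $T_j(z)=T_j[z,\dots,z]$ of degree $q$. The space of these forms has dimension $M$.

Euler's identity $D^{s+1}\phi_j(x_j)[x_j,\cdot]=-sD^s\phi_j(x_j)$ gives $T_j(x_j)=0$ and
$$T_j[x_j^{\,q-s},\cdot]=(-1)^{q-s}\frac{(q-1)!}{(s-1)!}\,D^s\phi_j(x_j),\qquad 1\le s\le q. \tag{8}$$
So $T_j$ determines the $q$-jet of $\phi_j$ up to a constant. These jets, taken on the sphere and modulo constants, form a space of dimension $M-1$. Hence every form vanishing at $x_j$ occurs as $T_j$.

The term of degree $q$ in the Taylor expansion of $\sum_j\phi_j(x_j+Bx_j)$ vanishes exactly when
$$\sum_jT_j(Bx_j)=0\quad\text{for all matrices }B. \tag{9}$$
Replacing $B$ by $B+tI$, expanding in $t$ and using (8) shows that (9) also cancels the terms of degrees $1,\dots,q-1$. Moreover, (9) is equivalent to
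$$\sum_jF(x_j)\,T_j=0\quad\text{for every form }F\text{ of degree }q. \tag{10}$$
For one direction, take $B=z\eta^T$ and recall that $q$th powers of linear forms span all forms of degree $q$. For the other, (10) says that $\sum_jT_j\otimes x_j^{\otimes q}=0$, and $T(Bx)$ is bilinear in $T$ and $x^{\otimes q}$.

*Step 2: proof of (i).* By genericity, any $M$ or fewer of the functionals $F\mapsto F(x_j)$ are independent. If $m\le M$, (10) gives $T_j=0$ for all $j$.

If $m=M+1$, the functionals have a unique relation up to scale, and all its coefficients $c_j$ are nonzero. Then (10) gives $T_j=c_jT$ for a single form $T$. Since $T_j(x_j)=0$, this form vanishes at all the $x_j$, so it is zero.

In both cases (8) gives $D\phi_j(x_j)=0$ for all $j$. The Jacobian then has a zero row and is not Hurwitz.

*Step 3: solutions for $M+2$ neighbors.* Select $M+2$ neighbors among the leaders and earlier followers, with relative positions $x_1,\dots,x_M,x_+,x_-$. Let $L_a$ be the forms of degree $q$ with $L_a(x_b)=\delta_{ab}$ for $a,b\le M$. For $\gamma\in\mathbb R^M$ with $\sum_a\gamma_a=0$, set
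$$T_\pm=\pm\sum_a\frac{\gamma_aL_a}{L_a(x_\pm)},\qquad T_a=-L_a(x_+)T_+-L_a(x_-)T_- .$$
Each of these forms vanishes at its own point. They satisfy (10), as one checks on the basis $F=L_a$.

We claim that the linear map $\Gamma(\gamma)=\sum_j\nabla T_j(x_j)$, summed over all $M+2$ points, is onto $\mathbb R^d$. Its entries are rational functions of the points with rational coefficients, so one example suffices.

Scaling $x_1,\dots,x_M$ by $t$ leaves $T_\pm$ unchanged and divides the other $M$ terms of $\Gamma$ by $t$. Letting $t\to\infty$, it suffices to find points for which
$$\Gamma_0(\gamma)=\sum_a\gamma_a\Big(\frac{\nabla L_a(x_+)}{L_a(x_+)}-\frac{\nabla L_a(x_-)}{L_a(x_-)}\Big)$$
is onto.

We use the interpolation nodes of Chung and Yao (1977). Take vectors $\eta_1,\dots,\eta_{q+d-1}$, any $d$ of which are independent. Since $q\ge2$, there are at least $d+1$ of them, and we scale them so that $\eta_1+\dots+\eta_{d+1}=0$.

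Let $a$ range over the $q$-subsets of the indices, and choose $x_a\neq0$ orthogonal to all $\eta_\mu$ with $\mu\notin a$. Then $L_a(z)$ is proportional to $\prod_{\mu\in a}\eta_\mu^Tz$, and
$$\Gamma_0(\gamma)=\sum_a\gamma_a\sum_{\mu\in a}\rho_\mu\eta_\mu,\qquad \rho_\mu=\frac1{\eta_\mu^Tx_+}-\frac1{\eta_\mu^Tx_-}.$$
Comparing subsets that differ in one index shows that the range contains every difference $\rho_\mu\eta_\mu-\rho_{\mu'}\eta_{\mu'}$.

The points $\rho_\mu\eta_\mu$, $\mu\le d+1$, are affinely independent provided that all these $\rho_\mu$ are nonzero and
$$\sum_{\mu=1}^{d+1}\frac1{\rho_\mu}=\sum_{\mu=1}^{d+1}\frac{(\eta_\mu^Tx_+)(\eta_\mu^Tx_-)}{\eta_\mu^T(x_--x_+)}\ne0 .$$
This holds for generic $x_\pm$, because the summands have poles on distinct hyperplanes. The claim follows.

*Step 4: proof of (ii).* By (8), $\nabla T_j(x_j)=(-1)^{q-1}q!\,\nabla\phi_j(x_j)$. By Step 3, we can choose the $d$ components of the law so that each satisfies (10) and $\sum_jD\phi_{ij}(x_j)=I_d$. Set $\phi_{ij}=0$ on the unused edges, and add a constant so that $y_i(r)=0$.

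The full Jacobian is block triangular with diagonal blocks $-I_d$, so it is Hurwitz. Step 1 gives accuracy to order $q$. ∎

## Appendix D. The proof of Theorem 4

**Lemma 2.** *For $N\ge4$, every flex of $\mathcal T_N$ is the restriction of a projective field.*

*Proof.* First let $d=2$, with coordinates $(x,y)$ and $u=(f,g)$. The axis-parallel triples give
$$f=f_0(x)+f_1(x)y,\qquad g=g_0(y)+g_1(y)x.$$
In this proof, write $F'(x)=F(x+1)-F(x-1)$ and $F''(x)=F(x+1)-2F(x)+F(x-1)$. Adding and subtracting the two diagonal conditions at an interior point gives
$$f_0''(x)+yf_1''(x)=g_1'(y),\qquad g_0''(y)+xg_1''(y)=f_1'(x). \tag{11}$$

Subtracting the first equation at $y=1$ from the same equation at $y=2$ yields $f_1''(x)=g_1''(1)+g_1''(2)$. Symmetrically, $g_1''(y)=f_1''(1)+f_1''(2)$. So $f_1''$ and $g_1''$ are constants, each twice the other, and both vanish.

Let $c_2$ and $c_1$ be the slopes of $f_1$ and $g_1$. Then (11) gives $f_0''=2c_1$ and $g_0''=2c_2$, which is the form (2).

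For $d\ge3$, apply the planar case to the components $u^a,u^b$ on every slice parallel to $e_a,e_b$. Each other component has zero second differences along $e_a$, $e_b$ and $e_a+e_b$, so it is affine on that slice. Thus $u$ agrees with a polynomial of degree at most two in each variable, and
$$\partial_a\partial_bu^k=0\quad(a,b\ne k),\qquad \partial_a^2u^a=2\,\partial_a\partial_bu^b\quad(a\ne b).$$
Moreover, $\partial_a^2u^a$ is constant on every slice containing the direction $e_a$, so it equals a constant $2c_a$. All second derivatives of $u-(c^Tx)x$ therefore vanish. ∎

***Proof of Theorem 4.*** Infinitesimal rigidity follows from Lemma 2 and the general position of the leaders.

*Lower bound.* Define
$$Q(u)=\sum_{\mathcal T_N}\|\pi_\nu\,\delta_\nu^2u(z)\|^2,\qquad \delta_\nu^2u(z)=u(z-\nu)-2u(z)+u(z+\nu).$$
By (7), the Hessian form at the target, evaluated on $(Au_i)_i$, is at least $c'(A)Q(u)$. It suffices to prove $\|u\|^2\le CN^4Q(u)$ when $u_l=0$. We use a dyadic chaining argument of Campanato type.

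For a power of two $s\le N/4$, partition $\Lambda_N$ into cubes of side $s$, called *$s$-blocks*. Put $\epsilon_s=s^{2-d/2}Q(u)^{1/2}$. We have
$$\delta_{s\nu}^2u(z)=\sum_{|j|<s}(s-|j|)\,\delta_\nu^2u(z+j\nu).$$
Average this identity over $z$ in an $s$-block. The resulting coefficients are nonnegative, sum to $s^2$, and are each at most $s^{2-d}$. By the Cauchy–Schwarz inequality, every projected second difference of the block averages of $u$ has norm at most $\epsilon_s$.

An *$s$-window* is a cube of $4^d$ $s$-blocks whose lowest corner lies in $2s\mathbb Z^d$. Apply Lemma 2 with $N=4$, together with equivalence of norms in finite dimension. The block averages in a window are then within $C\epsilon_s$ of the values of a projective field at the block centers.

The average of (2) over an $s$-block is its value at the center plus the constant $\frac{s^2-1}{12}c$. Hence each window has a projective field $\xi_s$ such that all $s$-block averages of $u-\xi_s$ in the window are $O(\epsilon_s)$. Fix one such field for each window.

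Given $z\in\Lambda_N$, choose nested windows
$$z\in W_1\subset W_2\subset W_4\subset\dots\subset W_{N/4}=\Lambda_N .$$
The window $W_s$ is a union of $2^d$ blocks of side $2s$. For $s<N/4$, the average of $\xi_s-\xi_{2s}$ on each of them is $O(\epsilon_s)$. Their centers contain $d+2$ points in general position. Rescaling by $s$ and using the averaging formula gives $\|\xi_s-\xi_{2s}\|\le C\epsilon_s$ on $W_s$.

Since $d\le3$, the numbers $\epsilon_s$ grow geometrically. Summing over the scales gives
$$\|u(z)-\xi_{N/4}(z)\|\le CN^{2-d/2}Q(u)^{1/2}\qquad\text{for all }z\in\Lambda_N .$$
At the leaders $u=0$, so $\xi_{N/4}$ obeys this bound there. By rescaling, it obeys the bound on all of $\Lambda_N$ with a larger constant, and hence so does $u$. Squaring and summing over the $N^d$ points gives $\|u\|^2\le CN^4Q(u)$.

*Upper bound.* We may assume $N\ge8$. Let $x_i$ be the first coordinate of $r_i$, and let $\chi_k(i)=\exp(\mathrm i\theta_kx_i)$ with $\theta_k=2\pi k/N$, for $0\le k\le d+2$. These $d+3$ vectors are orthogonal, and each has squared norm $N^d$.

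Equilibrium gives $\sum_{\{i,j\}}\varpi_{ij}(x_i-x_j)^2=x^T\Omega x=0$. Since $|2-2\cos t-t^2|\le t^4/12$,
$$\chi_k^*\Omega\chi_k=\sum_{\{i,j\}}\varpi_{ij}\big(2-2\cos(\theta_k(x_i-x_j))\big)\le C(R)N^{d-4}.$$
As $\Omega\succeq0$, the triangle inequality for its seminorm bounds the Rayleigh quotient by $C'(R)N^{-4}$ on the span of the $\chi_k$. This span contains a nonzero vector that vanishes at all $d+2$ leaders, which proves the bound. ∎

## Appendix E. The proof of Theorem 5

Theorem 1(ii) shows that (b) implies (c).

For the other implications we change coordinates. The set $\mathrm{PGL}_{d+1}(\mathbb Q)\Psi_0$ is dense in $\mathrm{PGL}_{d+1}(\mathbb R)$. Choose $\Psi$ in this set close to an affine map that sends the formation into $(0,1)^d$. Then the points $x_i=\Psi(r_i)$ lie in $(0,1)^d$, the leaders have rational coordinates, and $\Psi^{-1}$ is finite on $[0,1]^d$. The map preserves collinearity, so it preserves both kinds of rigidity. The configuration is algebraic exactly when all $x_i$ have algebraic coordinates.

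*(c) implies (a).* Apply the coordinate change to the enlarged formation. By Theorem 1(i), $x_f$ is an isolated real solution of polynomial equations with rational coefficients. By the Tarski–Seidenberg theorem, each coordinate of the isolated solutions ranges over a finite set defined by polynomial inequalities over $\mathbb Q$. These coordinates are therefore algebraic.

*(a) implies (b).* For each coordinate $\theta$ of each $x_i$, write a nonzero rational multiple of its minimal polynomial as $P_+-P_-$. Choose the multiple so that $P_\pm$ have nonnegative rational coefficients and $P_\pm(1)\le1$.

Let the finite set $S\subset[0,1]$ consist of:

- the powers of $\theta$, coefficients, monomials and partial sums that occur in evaluating each $P_\pm(\theta)$;
- the numbers $0,1/n,\dots,1$, where $n\ge4$ is an even common denominator of the coefficients.

Let $\mathcal Y$ consist of $S^d$ together with the points $(s/2,1/2)$ and $(1/2,s/2)$, $s\in S$, on every two-dimensional face of the unit cube. It contains all the $x_i$.

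Let $u$ be a flex of all collinear triples of $\mathcal Y$. By Lemma 2, after subtracting a projective field we may assume that $u=0$ on the grid $\{0,1/n,\dots,1\}^d$. We show that $u=0$ on $\mathcal Y$.

Fix a two-dimensional face, with coordinates $(s,t)$ and directions $e_1,e_2$. Each of the lines $t=0,\frac12,1$ contains two grid points, so on these lines $u=\delta_t(s)e_1$. For $s,s',s+s'\in S$, the triple $(s,0),\ (\frac{s+s'}2,\frac12),\ (s',1)$ gives
$$2\delta_{1/2}\Big(\frac{s+s'}2\Big)=\delta_0(s)+\delta_1(s').$$
Setting either argument to zero shows that $\delta_0(s)=\delta_1(s)=2\delta_{1/2}(s/2)$. Call this value $\delta(s)$. Then
$$\delta(s+s')=\delta(s)+\delta(s')\qquad(s,s',s+s'\in S). \tag{12}$$

The vertical lines give $u(s,t)\in\delta(s)e_1+\mathbb Re_2$ for $s,t\in S$. Exchanging the coordinates gives $u(s,t)\in\tilde\delta(t)e_2+\mathbb Re_1$ for some function $\tilde\delta$. The diagonal gives $\tilde\delta=\delta$, so $u(s,t)=\delta(s)e_1+\delta(t)e_2$. The triple $(0,0),\ (s,st),\ (1,t)$ now yields
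$$\delta(st)=s\,\delta(t)+t\,\delta(s)\qquad(s,t,st\in S), \tag{13}$$
the cases $s=0$ and $s=1$ being trivial.

The function $\delta$ vanishes on the coefficients, which are grid values. By (12) and (13), every intermediate expression $R(\theta)$ placed in $S$ satisfies $\delta(R(\theta))=R'(\theta)\delta(\theta)$, where $R'$ is the derivative of the polynomial $R$. Since $P_+(\theta)=P_-(\theta)$,
$$(P_+-P_-)'(\theta)\,\delta(\theta)=0 .$$
A minimal polynomial has simple roots, so $\delta(\theta)=0$. Hence $\delta=0$ on $S$, and $u$ vanishes on every two-dimensional face.

Any other point of $S^d$ is the intersection of two axis-parallel segments whose ends are points of $S^d$ on faces of smaller dimension. Induction on the dimension of the face gives $u=0$ on $\mathcal Y$.

Thus every flex of $\mathcal Y$ is a projective field, and one that vanishes at the leaders is zero. The formation $\Psi^{-1}(\mathcal Y)$ satisfies (b). ∎
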